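# Minimax Length of Calibration Prediction Intervals at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction interval should be short when the regressors nearly determine the response. The calibration Prediction Interval (cPI) of Wu and Politis (2025) fits one binary regression per grid point, corrects the fits for monotonicity, and reads two endpoints off the result. We determine, up to constants, how short such an interval can be at a nominal level above $3/4$, allowing arbitrary learners and any number of grid points.

Suppose that the regression function is $\beta$-Hölder on a $d$-dimensional cube, the design density is bounded above and below, and the noise is bounded with scale $\sigma$. At a fixed interior point, the minimax length of a cPI is then of order
$$\sigma+n^{-\gamma},\qquad \gamma=\min\Big\{\frac{\beta}{d},\ \frac{\beta}{\beta+d-1},\ \frac{2}{d}\Big\},$$
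whereas unrestricted intervals attain $\sigma+n^{-\beta/d}$. The monotonicity correction affects the exponent. Isotonic regression gives $\gamma$ again, but sorting gives $\min(\beta,2)/d$.

At a random test point, the order is $\sigma+n^{-\beta/(\beta+d-1)}$ for $\beta>1$. In the Gaussian linear model with a coefficient vector of bounded norm, and for grids chosen without the responses, it is $\sigma+d/n$. The $t$ interval has length of order $\sigma$ in that model once $n>2d$.

## 1 Introduction

A Prediction Interval (PI) for a future response $Y_f$ at a regressor $X_f\in\mathbb R^d$ is judged by its coverage and its length. Suppose that we observe $n$ independent pairs from
$$Y=m(X)+\sigma\epsilon. \tag{1}$$
If $m$ were known, a PI with length of order $\sigma$ would be available. When $m(x)=\theta^Tx$ and both $X$ and $\epsilon$ are standard normal, the benchmark is
$$X_f^T\hat\theta\ \pm\ t_{n-d,\alpha/2}\,\hat\sigma\Big\{1+X_f^T\Big(\sum_iX_iX_i^T\Big)^{-1}X_f\Big\}^{1/2}. \tag{2}$$
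The quadratic form in (2) has mean $d/(n-d-1)$. Hence PI (2) has expected length of order $\sigma$ as soon as $n>2d$, however small $\sigma$ is.

Wu and Politis (2025) proposed the calibration PI (cPI) to dispense with linearity and normality. They place grid points $q_1<\dots<q_g$ on the response axis and train a separate Deep Neural Network (DNN) on each indicator $\mathbf 1(Y\le q_j)$. The fitted values are made monotone by running maxima and minima, and two grid points are selected as endpoints. Their theory concerns coverage, while length is examined numerically. One may hope that better learners or a finer grid would always make the length competitive.

We show that there is a limit which neither improvement removes. On a fine grid, the indicators jointly determine the responses to any precision, so thresholding itself loses almost nothing. The loss occurs when the fits are combined. A short cPI is located by the few learners whose grid points lie near it, and these learners see the data only around one level set of $m$.

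Section 2 defines the procedures and gives the main idea and two algorithms. Section 3 contains the minimax results, and Section 4 concludes. All proofs are in Appendix A.

### 1.1 Our Contributions

The results below concern nominal levels above $3/4$. The Hölder results use assumptions A1 to A3 of Section 2.

1. We find the minimax length of a cPI at a fixed interior point. The lower bound allows any learners and covers all six DNN-based intervals of Wu and Politis. For $d\ge3$, smoothness beyond $2+2/(d-2)$ brings no improvement.
2. We attain this bound with their adjusted interval and a suitable learner. The guarantee holds in finite samples, without an oracle assumption or any regularity condition on the level sets.
3. We show that the monotonicity correction changes the best achievable rate. For $d=1$, $\beta=3$ and $\sigma=0$, the minimax length is $n^{-1}$ with their correction, $n^{-2}$ with sorting, and $n^{-3}$ without restriction.
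4. We show that a loss remains at a random test point. In the Gaussian linear model, a cPI on a grid chosen without the responses needs $n\gtrsim d/\sigma$ observations to reach length of order $\sigma$.

### 1.2 Related Works

Fitting one binary regression per threshold goes back to Foresi and Peracchi (1995). Several lines of work are close to ours. (1) Koenker, Leorato and Peracchi (2013) compared its asymptotic efficiency with that of quantile regression in parametric models. (2) Pic et al. (2023) and Madrid Padilla et al. (2025) gave non-parametric risk bounds for conditional distribution functions. (3) For a single binary problem, $\beta/(\beta+d-1)$ is the classical exponent for estimating a smooth boundary (Korostelev and Tsybakov, 1993), and $d/n$ is the classical rate for half-spaces (Long, 1995). (4) The exponent $\beta/d$ for noiseless regression is also known (Bauer et al., 2017).

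The results in (3) concern one threshold. They do not say what can be achieved by combining arbitrarily many thresholds, which is our question. Theorem 3.1 shows that the answer can be slower or faster than the boundary rate.

On monotonicity corrections, see Das and Politis (2020) for running maxima, Daouia and Park (2013) for combinations of the two envelopes, and Chernozhukov, Fernández-Val and Galichon (2009) for sorting. Westling, van der Laan and Carone (2020) give conditions under which the isotonic and envelope corrections are asymptotically negligible. In our setting, where the learners are optimized and the noise is small, the choice of correction matters polynomially. The observation that summing threshold classifiers estimates a quantile is due to Langford, Oliveira and Zadrozny (2006), and Algorithm 2 builds on it.

## 2 Calibration PI with Arbitrary Learners

Fix $\alpha\in(0,1/4)$. Except in Theorem 3.4, we consider model (1) under these assumptions:

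- **A1** $X$ has a density on $\mathcal X=[-1,1]^d$ that is bounded above and away from zero.
- **A2** $\epsilon$ is independent of $X$, has a bounded density, and satisfies $|\epsilon|\le1$. Also, $0\le\sigma\le1$.
- **A3** $m$ belongs to the unit Hölder ball $\mathcal H$ of order $\beta>0$. That is, with $k=\lceil\beta\rceil-1$, its derivatives of order at most $k$ are bounded by one, and those of order $k$ are $(\beta-k)$-Hölder with constant one.

For $\sigma>0$, such models satisfy the distributional assumptions that Wu and Politis impose for their DNN-based intervals. The letters $c,C$ denote positive constants, which may change from line to line. They may depend on $\alpha,\beta,d$, the density bounds and a fixed test point, but not on $n,\sigma,g$ or $m$.

### 2.1 The Class of Procedures

A cPI is built in three steps.

**Learning.** Choose grid points $q_1<\dots<q_g$ with a common spacing $D$, and put $Z_{j,i}=\mathbf 1(Y_i\le q_j)$. Compute
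$$\widehat H_j=A_j(Z_{j,1},\dots,Z_{j,n})\in[0,1].$$
The grid and the maps $A_j$ may depend arbitrarily on $X_1,\dots,X_n$, on $X_f$, on $\sigma$, and on a shared random seed $\omega$. Under A1 to A3, we also let them depend on $\min_iY_i$ and $\max_iY_i$, and we require $[q_1,q_g]$ to contain all training responses. This includes the data-driven grid of Wu and Politis.

**Correction.** Obtain a monotone sequence $\widetilde F(q_j)$ in one of five ways:

- **C1** $\widetilde F_{\rm LtoR}(q_j)=\max_{k\le j}\widehat H_k$.
- **C2** $\widetilde F_{\rm RtoL}(q_j)=\min_{k\ge j}\widehat H_k$.
- **C3** $\widetilde F_{\rm Avg}=(\widetilde F_{\rm LtoR}+\widetilde F_{\rm RtoL})/2$.
- **C4** Take the least-squares isotonic regression of $(\widehat H_j)$.
- **C5** Sort $(\widehat H_j)$ in increasing order.

The first three are the corrections of Wu and Politis, since their clipping to $[0,1]$ commutes with maxima and minima.

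**Calibration.** Using all the training data if desired, select $I=[q_l,q_r]$ such that
$$\big(l=1\ \text{ or }\ \widetilde F(q_l)\le\alpha\big)\quad\text{and}\quad\big(r=g\ \text{ or }\ \widetilde F(q_r)\ge1-\alpha\big). \tag{3}$$

**Remark 2.1 (Intervals covered).** We have $\widetilde F_{\rm RtoL}\le\widetilde F_{\rm Avg}\le\widetilde F_{\rm LtoR}$. Therefore the intervals $PI_m$, $PI_{sa}$, $PI_{st}$, $PI_{aa}$, $PI_{at}$ and $PI_{aaa}$ of Wu and Politis all satisfy (3) with C3, if a search that finds no index returns the end of the grid. Their kernel variant also smooths in $y$, and it is not covered.

Our upper bounds use two of these intervals. The interval $PI_{aa}$ takes the last $l$ with $\widetilde F(q_l)\le\alpha/2$ and the first $r$ with $\widetilde F(q_r)\ge1-\alpha/2$. The adjusted interval $PI_{aaa}$ extends it by one grid step on each side.

### 2.2 The Main Idea

All lower bounds for C1 to C4 start from one deterministic fact.

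**Lemma 2.1.** *For every interval $J$ there is a set of at most five points, called anchors, with the following properties. It is determined by $J$, the grid and the values $\{\widehat H_j:q_j\in J\}$. Every cPI that uses one of C1 to C4 and is contained in $J$ contains an anchor.*

Thus learners outside $J$ may lengthen the interval, but they cannot steer a short interval to a new position in $J$. Neither can a mean regression used for centering. The learners inside $J$ jointly see only the responses censored to $J$.

### 2.3 Algorithms

Our first algorithm uses the midpoint of the values compatible with one set of labels. This is the central algorithm of optimal recovery (Traub, Wasilkowski and Woźniakowski, 1988), applied separately at each threshold.

**Algorithm 1** (cPI with central learners; input $D$ and $x_f$).

1. Take as grid the multiples of $D$ in $[-2-3D,2+3D]$.
2. For each $j$, let $\mathcal V_j$ be the set of $\tilde m\in\mathcal H$ such that $\tilde m(X_i)\le q_j+\sigma$ whenever $Z_{j,i}=1$, and $\tilde m(X_i)\ge q_j-\sigma$ whenever $Z_{j,i}=0$.
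3. Put $\widehat H_j=1$ if $\sup_{\mathcal V_j}\tilde m(x_f)+\inf_{\mathcal V_j}\tilde m(x_f)\le2q_j$. Otherwise put $\widehat H_j=0$.
4. Apply any of C1 to C4, and return $PI_{aaa}$.

The second algorithm gives the learners independent errors, which sorting then averages.

**Algorithm 2** (cPI with sorting; input $D,h,t$ and $x_f$).

1. Find weights $w_i\ge0$ on the design points in $x_f+[-h,h]^d$ with $\sum w_i=1$ and $\sum w_iX_i=x_f$. If none exist, use equal weights on all design points.
2. Take a grid of spacing $D$ spanning $[-3,3]$, and add $k=\lceil2t/D\rceil$ points at each end.
3. Draw indices $i_1,\dots,i_g$ independently from $(w_i)$. Put $\widehat H_j=1/2$ at the $2k$ added points, and $\widehat H_j=Z_{j,i_j}$ elsewhere.
4. Apply C5, and return $PI_{aa}$.

## 3 Theoretical Analysis

For a given procedure, write
$$p(m,\ell)=\mathbb P_m(Y_f\in I,\ |I|\le\ell).$$
The *minimax length* of a class of procedures is the infimum of those $\ell$ for which some procedure in the class has $p(m,\ell)\ge1-\alpha$ for all $m$ in the model. We denote it by $\mathcal L_{\rm cPI}$ for any one of C1 to C4, by $\mathcal L_{\rm sort}$ for C5, and by $\mathcal L_{\rm all}$ for arbitrary intervals. Table 1 summarizes the results.

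**Table 1.** Orders of the minimax length.

| Model and test point | C1 to C4 | C5 | Unrestricted |
|---|---|---|---|
| Hölder, fixed interior point | $\sigma+n^{-\gamma}$ | $\sigma+n^{-\min(\beta,2)/d}$ | $\sigma+n^{-\beta/d}$ |
| Hölder, $\beta>1$, random point | $\sigma+n^{-\beta/(\beta+d-1)}$ | not determined | $O(\sigma+n^{-\beta/d})$ |
| Linear, as in Theorem 3.4 | $\sigma+d/n$ | not determined | $O(\sigma)$ for $n>2d$ |

**Remark 3.1 (Expected length).** Each lower bound is proved by finding $m$ with $p(m,\ell)\le2/3$. A procedure with coverage at least $1-\alpha$ then has $|I|>\ell$ with probability at least $1/12$. So the lower bounds also hold for the worst-case expected length.

### 3.1 Length at a Fixed Test Point

**Theorem 3.1.** *Assume A1 to A3, and condition on $X_f=x_f$, an interior point of $\mathcal X$. Put $\gamma=\min\{\beta/d,\ \beta/(\beta+d-1),\ 2/d\}$. For all large $n$, uniformly in $\sigma\in[0,1]$,*
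$$\mathcal L_{\rm cPI}\asymp\sigma+n^{-\gamma},\qquad \mathcal L_{\rm sort}\asymp\sigma+n^{-\min(\beta,2)/d},\qquad \mathcal L_{\rm all}\asymp\sigma+n^{-\beta/d}.$$

**Remark 3.2 (Three regimes).** Let $\beta_*=2+2/(d-2)$ for $d\ge3$, and $\beta_*=\infty$ for $d\le2$.

- For $\beta\le1$, a cPI can attain the unrestricted rate.
- For $1<\beta<\beta_*$, the hardest functions have a non-zero gradient at $x_f$. Only a thin slab of observations is useful, and sorting improves the rate.
- For $\beta\ge\beta_*$, the hardest functions have a local maximum at $x_f$. Only a small ball of observations is useful, and sorting does not help.

In particular, length of order $\sigma$ requires $n\gtrsim\sigma^{-d/2}$ for every $\beta$. No choice of DNN removes this dependence on the dimension.

The upper bound for $\mathcal L_{\rm cPI}$ follows from a finite-sample guarantee.

**Theorem 3.2.** *Assume A1 to A3, and fix an interior point $x_f$. There are $c,C>0$ such that the following holds for all $n$ and all $D>C\sigma$. With probability at least $1-C\exp(-cnD^{1/\gamma})$, Algorithm 1 returns an interval of length $3D$ that contains $[m(x_f)-\sigma,m(x_f)+\sigma]$.*

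**Remark 3.3 (The grid spacing).** Wu and Politis obtain finite-sample coverage for $PI_{aaa}$ from a sufficiently large spacing, assuming that each network is trained to its best possible approximation. Theorem 3.2 needs no such assumption. Theorem 3.1 shows that the resulting length has the best possible order.

### 3.2 Length at a Random Test Point

We now draw $X_f$ from the design distribution, so that only marginal coverage is required. The saturation at $2/d$ disappears, but the other loss remains.

**Theorem 3.3.** *Assume A1 to A3 with $\beta>1$, and let $X_f$ be random. For all large $n$, uniformly in $\sigma\in[0,1]$,*
$$\mathcal L_{\rm cPI}\asymp\sigma+n^{-\beta/(\beta+d-1)},\qquad\mathcal L_{\rm all}\lesssim\sigma+n^{-\beta/d}.$$

Finally, we return to the model behind PI (2).

**Theorem 3.4.** *Let $X\sim N(0,I_d)$ and $\epsilon\sim N(0,1)$ be independent, let $m(x)=\theta^Tx$ with $|\theta|\le2$, and let $X_f$ be random. Consider cPIs whose grid and maps $A_j$ do not depend on the responses; the grid need not span them. For all $n\ge d\ge2$ and $\sigma\in[0,1]$,*
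$$\mathcal L_{\rm cPI}\asymp\sigma+d/n,$$
*with constants depending only on $\alpha$.*

For example, let $n=10d$ and $\sigma\to0$. The length of PI (2) tends to zero, while the worst-case expected length of every valid cPI in this class stays above a positive constant.

## 4 Conclusion

The length of a cPI has a floor that better learners and finer grids cannot lower. We have determined its order for Hölder and Gaussian linear regression. In the Hölder case with $\beta>1$, the floor is polynomially larger than that of unrestricted intervals. At a fixed point, sorting lowers it exactly when $1<\beta<\beta_*$.

These results concern the order of the length, so they show a loss only when $\sigma$ is below the floor. The learners in our upper bounds know $\sigma$ and the model class. They are not trained networks, and we do not claim that least-squares DNNs attain these rates. The lower bounds do not apply if the labels are formed from residuals $Y_i-\hat m(X_i)$, which suggests fitting the mean before thresholding.

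## Appendix A. Proof

**Proof of Lemma 2.1.** Put $S_j=\sum_{k\le j}(\widehat H_k-1/2)$. The anchors are $q_1$, $q_g$, and the following grid points of $J$, when they exist:

- the first with $\widehat H_j>1/2$;
- the last with $\widehat H_j<1/2$;
- the first that minimizes $S_j$ over $J$.

Differences of $S_j$ within $J$ involve only learners in $J$, so the anchors depend only on the stated quantities.

Let $I=[q_l,q_r]\subset J$. We may assume $l>1$ and $r<g$. For C1 and C3, condition (3) and the inequalities $\widetilde F_{\rm Avg}\le\widetilde F_{\rm LtoR}\le2\widetilde F_{\rm Avg}$ give
$$\widetilde F_{\rm LtoR}(q_l)<1/2<\widetilde F_{\rm LtoR}(q_r).$$
The first index on the whole grid with $\widehat H_j>1/2$ therefore lies in $(l,r]$, and it is also the first such index in $J$. For C2, the last index with $\widehat H_j<1/2$ lies in $[l,r)$.

For C4, the values $\widetilde F(q_j)-1/2$ are the slopes of the greatest convex minorant of $(S_j)_{j=0}^g$. These slopes are negative up to $l$ and positive from $r$ on. So all global minimizers of $S_j$ lie in $[l,r)$. ∎

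The next lemma turns this into a bound on the probability of success.

**Lemma A.1.** *Assume A1 and A2, let $\ell>0$ and $\sigma\le\ell$, and fix $X_f=x_f$. Let $0\le\psi\le1$ with $\psi(x_f)=1$, and put $m_k=m_0+3k\ell\psi$ for $k=1,\dots,10$. Generate ten samples from the same regressors, errors and seed. Let $E$ be the event that the smallest or the largest response is not common to all ten samples. Then every cPI using one of C1 to C4 satisfies*
$$\frac1{10}\sum_{k=1}^{10}p(m_k,\ell)\le\frac12+\mathbb P(E)+n\,\mathbb P\{\psi(X)>0,\ |m_0(X)-m_0(x_f)|\le35\ell\}. \tag{4}$$

**Proof.** Use the same future error $\epsilon_f$ in all models, and put $J=m_0(x_f)+\sigma\epsilon_f+[0,31\ell]$. Suppose that $E$ does not occur and that no $X_i$ falls in the set appearing in (4). For each $i$, the ten versions of $Y_i$ then either coincide or lie on the same side of $J$. Hence the grids, the learners in $J$ and the anchors coincide.

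The future responses are $3\ell$ apart. Successful intervals are therefore disjoint and contained in $J$. By Lemma 2.1, at most five models succeed. ∎

For the upper bounds we use a consequence of the equivalence of norms in finite dimension. On a cube of side $h$, every polynomial $P$ of degree less than $\beta$ satisfies $|\nabla P|\le C\|P\|/h$, where $\|P\|$ is its supremum norm on the cube. So the cube can be split into a bounded number of congruent subcubes such that, for every such $P$,
$$\text{the oscillation of }P\text{ on each subcube is at most }\|P\|/50. \tag{5}$$

The following lemma is the main step for Theorem 3.2. It shows that a bounded number of well-placed labels rules out every competitor lying far on the wrong side of the threshold.

**Lemma A.2.** *Fix an interior point $x_f$. There are $c,C>0$ with the following property. Suppose that $m\in\mathcal H$ and $m(x_f)-q=t\in(0,2]$. Then there are at most $C$ sets $B_k\subset\mathcal X$ and signs $s_k\in\{-1,1\}$ such that:*

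*(a) each $B_k$ has volume at least $ct^{1/\gamma}$, and $s_k(m-q)\ge ct$ on $B_k$;*

*(b) if $\tilde m\in\mathcal H$ satisfies $s_k(\tilde m-q)\ge-ct$ at some point of each $B_k$, then $\tilde m(x_f)-q\ge-t/2$.*

**Proof.** Translate $x_f$ to the origin, and write $f=m-q$, $\tilde f=\tilde m-q$ and $\beta'=\min(\beta,2)$. For $\beta>1$, put
$$a=|\nabla f(0)|,\qquad\rho=c_1a^{1/(\beta'-1)},\qquad\tau=\frac{t}{a\rho},$$
with $\tau=\infty$ if $a=0$. Since $a\le\sqrt d$, we can fix $c_1$ so that the ball of radius $\rho$ lies in $\mathcal X$. A small constant $\tau_0$ will be chosen in Case 2.

*Case 1: $\beta\le1$ or $\tau>\tau_0$.* If $\beta>1$, then $a\le Ct^{1-1/\beta'}$. Take a cube centered at $0$ with half-side $c_2t^{1/\beta'}$. For small $c_2$, we have $f\ge t/2$ on this cube. Moreover, $\tilde f$ is within $t/4$ of an affine function whose value at $0$ is $\tilde f(0)$.

Let the $B_k$ be the $2^d$ open orthants of the cube, all with positive sign. Any set containing a point of each orthant has $0$ in its convex hull. Averaging the hypothesis of (b) with the corresponding weights gives $\tilde f(0)\ge-ct-t/4\ge-t/2$. Each volume is at least $ct^{d/\beta'}$, and $d/\beta'\le1/\gamma$.

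*Case 2: $\beta>1$ and $\tau\le\tau_0$.* Rotate so that $\nabla f(0)=ae_1$. On the unit ball, define
$$F(y)=\frac{f(\rho y)}{a\rho},\qquad\widetilde F(y)=\frac{\tilde f(\rho y)}{a\rho}.$$
Then $F(0)=\tau$ and $\nabla F(0)=e_1$. Because $\rho^{\beta'-1}/a$ is constant, both functions have bounded $C^\beta$ norm after their affine Taylor parts are removed.

Consider the coordinates $(s,z)=(F(y)-\tau,y_2,\dots,y_d)$, whose derivative at $0$ is the identity. By the inverse function theorem, they are valid on a cube of fixed size. On that cube, the inverse map has bounded $C^\beta$ norm and a Jacobian bounded away from zero.

Let $G(s,z)$ denote $\widetilde F$ in these coordinates. Write $\nabla G(0)=(b,w)$ and $K=1+|b|+|w|$. Then $\|G-G(0)\|_{C^\beta}\le CK$. We keep track of $K$ because it need not be bounded.

Put $\eta=1/50$ and $h=\kappa\tau^{1/\beta}$. Let $P(z)+b\tau$ be the Taylor polynomial of $G(0,\cdot)$ of degree $\lceil\beta\rceil-1$. For $|s|\le2\tau$ and $z\in[-h,h]^{d-1}$,
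$$|G(s,z)-P(z)-b(s+\tau)|\le CK\{h^\beta+\tau(h+\tau)^{\beta'-1}\}\le K\eta^2\tau, \tag{6}$$
if first $\kappa$ and then $\tau_0$ are chosen small enough.

Split $[-h,h]^{d-1}$ as in (5). For each subcube $Q$, take the two sets
$$\{z\in Q,\ \ s+\tau\in\pm[\eta\tau,2\eta\tau]\},$$
with the corresponding signs. When $d=1$, there is no variable $z$, and $P$ is constant.

On these sets $s_kf\ge\eta t$. In the original coordinates, each has volume at least
$$c\rho^d\tau^{1+(d-1)/\beta}\asymp\rho^d\,(t/\rho^{\beta'})^{1+(d-1)/\beta}.$$
For fixed $t$, this is a power of $\rho$, and $ct^{1/\beta'}\le\rho\le C$. Evaluating it at the two ends bounds it below by $c\min\{t^{d/\beta'},t^{1+(d-1)/\beta}\}$, which is of order $t^{1/\gamma}$. This proves (a).

For (b), take $c\le\eta^2$. By (6), each subcube contains points $z^+,z^-$ such that
$$P(z^+)+bu^+\ge-2K\eta^2\tau,\qquad P(z^-)-bu^-\le2K\eta^2\tau, \tag{7}$$
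for some $u^\pm\in[\eta\tau,2\eta\tau]$. Together with (5), this gives $\|P\|\le4K\eta\tau+\eta\|P\|$. Hence $\|P\|\le8K\eta\tau$.

Subtracting the inequalities in (7) and using (5) again, we get $b(u^++u^-)\ge-12K\eta^2\tau$. Thus $b\ge-6K\eta$. Since $\beta>1$, we also have
$$|w|=|\nabla P(0)|\le CK\eta\tau/h\le K\eta$$
for small $\tau_0$. These two bounds imply $K\le1+b+13K\eta$. Finally,
$$G(0)=P(0)+b\tau\ge\tau\{K(1-21\eta)-1\}\ge-21\eta\tau\ge-\tau/2.$$
Multiplying by $a\rho$ proves (b). ∎

**Proof of Theorem 3.2.** Call learner $j$ correct if $\widehat H_j=\mathbf 1\{m(x_f)\le q_j\}$. We always have $m\in\mathcal V_j$. Learners with $|q_j|>1$ are correct, because all functions in $\mathcal H$ are bounded by one.

Suppose that $|q_j|\le1$ and $t=m(x_f)-q_j\ge D/2$. The condition on $D$ ensures $\sigma<ct$, where $c$ is the constant of Lemma A.2. A design point in $B_k$ therefore receives the label dictated by $s_k$.

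If every $B_k$ contains a design point, then every member of $\mathcal V_j$ satisfies the hypothesis of (b). It follows that
$$\inf_{\mathcal V_j}\tilde m(x_f)\ge q_j-t/2,\qquad\sup_{\mathcal V_j}\tilde m(x_f)\ge q_j+t,$$
and learner $j$ is correct. Grid points above $m(x_f)$ are handled by changing signs.

By (a), the probability that some learner with $|q_j-m(x_f)|\ge D/2$ is incorrect is at most
$$\min\Big\{1,\ C\sum_{k\ge0}\exp\big[-cn\{(k+1/2)D\}^{1/\gamma}\big]\Big\}\le C\exp(-cnD^{1/\gamma}).$$

At most one grid point lies at distance less than $D/2$ from $m(x_f)$. Outside the exceptional event, $(\widehat H_j)$ is therefore a string of zeros followed by ones, and the correction leaves it unchanged. We obtain $r=l+1$, $q_l<m(x_f)+D/2$ and $q_r>m(x_f)-D/2$. The adjusted interval has length $3D$ and contains every point within $D/2\ge\sigma$ of $m(x_f)$. ∎

**Proof of Theorem 3.1.** The future error is independent of $I$ and has a bounded density. Hence $p(m,\ell)\le C\ell/\sigma$ for $\sigma>0$, and every minimax length is at least $c\sigma$. To prove any further lower bound $\ell$ up to a constant, we may therefore assume $\sigma\le\ell$.

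Fix a smooth $\psi_0$ with $\psi_0(0)=1$ and $0\le\psi_0(u)\le(1-|u|^2)_+$. Write $\psi_h(x)=\psi_0((x-x_f)/h)$. For $h\le1$, its Hölder norm is at most $Ch^{-\beta}$.

*Unrestricted intervals.* Compare $m=0$ with $m=3\ell\psi_h$, where $h=C\ell^{1/\beta}$. Outside an event of probability at most $Cnh^d$, the coupled samples coincide, and at most one model succeeds. Taking $\ell=cn^{-\beta/d}$ gives the lower bound.

For the upper bound, take a cube in $\mathcal X$ of side $h=Cn^{-1/d}$ that contains $x_f$, and split it as in (5). With probability at least $1-\alpha$, every subcube contains a design point. Consider the functions in $\mathcal H$ that fit all responses to within $\sigma$. By Taylor expansion and (5), any two of them differ at $x_f$ by at most $C(\sigma+h^\beta)$. Return the range of their values at $x_f$, widened by $\sigma$. This argument is uniform over all $x_f\in\mathcal X$.

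*Corrections C1 to C4.* The upper bound is Theorem 3.2 with $D=C(\sigma+n^{-\gamma})$. The lower bound $n^{-\beta/d}$ has just been proved. For the other two terms, we apply Lemma A.1 twice.

First take $m_0(x)=c_0x_1$ and $\psi=\psi_h$, with $c_0$ small and $h=C\ell^{1/\beta}$. All ten functions belong to $\mathcal H$. The last term in (4) is at most $Cn\ell h^{d-1}$, which is below $1/10$ for $\ell=cn^{-\beta/(\beta+d-1)}$.

Next fix a small radius $r_0$ and a smooth $m_0$ of Hölder norm at most $1/2$. Choose $m_0$ equal to $-c_0|x-x_f|^2$ on the ball of radius $r_0$ about $x_f$, and let it take strictly larger and strictly smaller values elsewhere. With $\psi=\psi_{r_0}$, the last term in (4) is at most $Cn\ell^{d/2}$. This is below $1/10$ for $\ell=cn^{-2/d}$.

In both constructions, there are fixed open sets on which $m_0$ is larger, respectively smaller, than on the support of $\psi$ by a constant. Since $\sigma\le\ell\to0$, we get $\mathbb P(E)\to0$. Thus some model has $p(m_k,\ell)\le2/3$.

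*Sorting, lower bound.* Only the term $n^{-2/d}$ remains. Let $N=\#\{j:\widehat H_j\le1/2\}$. If $l>1$ and $r<g$, condition (3) gives $l\le N<r$. Hence $q_N\in I$ and $D\le|I|$.

Take a smooth $m_0$ that vanishes on the support of $\psi_{r_0}$, and takes values above $2c_0$ and below $-c_0$ elsewhere. Put $m_1=m_0+c_0\psi_{r_0}$. For small $c_0$, both can be taken in $\mathcal H$. Couple the samples as before. For large $n$, the following hold together with probability at least $0.9$:

- the two samples have the same extreme responses, lying above $3c_0/2$ and below $-c_0/2$;
- no design point is within $cn^{-1/d}$ of $x_f$.

On this event, the grids agree and a successful interval contains neither $q_1$ nor $q_g$. Labels can differ only at grid points in $[-\sigma,\ c_0-c_3n^{-2/d}+\sigma]$, for a constant $c_3>0$. The two counts $N_0,N_1$ therefore satisfy
$$D|N_1-N_0|\le c_0-c_3n^{-2/d}+2\sigma+D.$$
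If both models succeed, then $D(N_1-N_0)\ge c_0-2\ell$ and $D\le\ell$. This forces $5\ell\ge c_3n^{-2/d}$. For smaller $\ell$, we conclude that $p(m_0,\ell)+p(m_1,\ell)\le1.1$.

*Sorting, upper bound.* Run Algorithm 2 with $h=Cn^{-1/d}$. With probability at least $1-\alpha/2$, each orthant of $x_f+[-h,h]^d$ contains a design point, so the required weights exist. Then $\hat m=\sum w_iY_i$ satisfies
$$|\hat m-Y_f|\le t:=2\sigma+Ch^{\min(\beta,2)}.$$

Let $N=\#\{j:Y_{i_j}>q_j\}$. Given the sample, $q_1+DN$ has mean within $D$ of $\hat m$ and variance at most $gD^2/4$. The latter tends to zero with $D$. For small enough $D$, we thus have $|q_1+DN-\hat m|\le t$ with probability at least $1-\alpha/2$.

The sorted sequence consists of $N-k$ zeros, then $2k$ halves, then ones. So $PI_{aa}=[q_{N-k},q_{N+k+1}]$. This interval contains every point within $2t$ of $q_1+DN$, and its length is at most $5t$ for small $D$. ∎

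The remaining upper bounds use the one-inclusion theorem of Haussler, Littlestone and Warmuth (1994). It states that if $\mathcal C\subset\{0,1\}^N$ has VC dimension at most $V$, then the edges of the cube with both ends in $\mathcal C$ can be oriented so that every out-degree is at most $V$.

We need a version that tolerates errors. Learning bounds of this form are known (see Hanneke, Larsen and Zhivotovskiy, 2024), and we include a short proof.

**Lemma A.3.** *Let $N\ge2$ and $V\ge1$, and let the non-empty set $\mathcal C\subset\{0,1\}^N$ have VC dimension at most $V$. The whole cube can be oriented so that the two constant vectors have out-degree zero, and every $z$ has out-degree at most $42\{V+\operatorname{dist}(z,\mathcal C)\}$. Here $\operatorname{dist}$ is the Hamming distance.*

**Proof.** Let $\mathcal C_u$ be the set of vectors within distance $k=2^uV$ of $\mathcal C$, for $u=0,1,\dots$. If $\mathcal C_u$ shatters $v\ge k$ coordinates, Sauer's lemma gives $2^v\le(ev/k)^{2k}$. Hence its VC dimension is at most $10k$.

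Orient each edge by applying the one-inclusion theorem to the first $\mathcal C_u$ that contains both ends. Edges at $z$ use only indices with $2^uV\le2\{V+\operatorname{dist}(z,\mathcal C)\}$. Summing over these indices bounds the out-degree by $40\{V+\operatorname{dist}(z,\mathcal C)\}$.

Finally, direct all edges at a constant vector towards that vector. This adds at most two to any other out-degree. ∎

The lemma defines a learner. Choose the orientation from the unordered set of training and test regressors. The training labels identify an edge, and the learner predicts the test label found at its head. A mistake occurs exactly when the edge points away from the true label vector. By exchangeability, the probability of a mistake is the expected out-degree of that vector divided by $n+1$. If the rule is applied separately in the cells of a partition, the out-degrees are summed over the cells.

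In both proofs below, the grid is a sufficiently long finite part of $D(U+\mathbb Z)$, with $U$ uniform on $[0,1]$. An interval of length $u$ then contains at most $u/D$ grid points on average. If all learners predict $\mathbf 1(Y_f\le q_j)$ correctly and $q_1<Y_f\le q_g$, then $PI_{aa}$ contains $Y_f$ and has length $D$.

**Proof of Theorem 3.3.** The bound on $\mathcal L_{\rm all}$ was established in the proof of Theorem 3.1.

*Lower bound.* Put $\ell=cn^{-\beta/(\beta+d-1)}$, and again assume $\sigma\le\ell$. Partition $\mathcal X$ into cubes $Q$ whose side $h$ is comparable to a large multiple of $\ell^{1/\beta}$. Let $\psi_Q$ be scaled copies of a smooth function with values in $[0,1]$, each supported in its own cube and equal to one on most of it. We can choose this function and $\kappa>0$ so that, with probability at least $0.95$, we have $|X_{f,1}|\le1-\kappa$ and $\psi_Q(X_f)=1$ for some $Q$.

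Consider
$$m=c_0x_1+3\ell\sum_Qk_Q\psi_Q\in\mathcal H,$$
with independent $k_Q$ uniform on $\{1,\dots,10\}$. Condition on a test point as above and on the coefficients of all cubes except its own. Lemma A.1 applies, its last term is at most $Cn\ell h^{d-1}\le0.05$, and $\mathbb P(E)\to0$ uniformly. The average of $p(m,\ell)$ is thus at most $0.6+o(1)$.

*Upper bound.* Partition $\mathcal X$ into cubes of side $h\asymp n^{-1/(\beta+d-1)}$. In each cube and for each $j$, apply Lemma A.3 to the label patterns $\mathbf 1(P\le q_j)$ of polynomials $P$ of degree less than $\beta$. Their VC dimension is bounded.

The test point is alone in its cube with probability at most $Ch^{-d}/n$. Within a cube, the responses span an interval of length at most $Ch+2\sigma$. So on average at most $(Ch+2\sigma)/D$ thresholds give a non-constant label vector. Also, each response is within $\sigma+Ch^\beta$ of the Taylor polynomial of $m$ in its cube. Its label therefore disagrees with that polynomial at no more than $(\sigma+Ch^\beta)/D$ thresholds on average.

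Summing the out-degrees over cubes and thresholds, the probability of any mistake is at most
$$C\Big\{\frac{h^{-d}}n+\frac{h^{-d}(h+\sigma)}{nD}+\frac{\sigma+h^\beta}D\Big\}.$$
Since $h^{-d}/n\asymp h^{\beta-1}\to0$, this is below $\alpha$ for $D=C(\sigma+h^\beta)$ and large $n$. ∎

**Proof of Theorem 3.4.** In this proof, constants do not depend on $d$.

*Upper bound.* Choose $T$, depending only on $\alpha$, such that $\mathbb P(|Y_f|\ge T)\le\alpha/2$. Put $\widehat H_j=0$ for $q_j<-T$ and $\widehat H_j=1$ for $q_j>T$. At the other grid points, use Lemma A.3 for the patterns $\mathbf 1(\vartheta^Tx\le q_j)$, $\vartheta\in\mathbb R^d$, with $V=d+1$.

Since $\mathbb E|Y-\theta^TX|\le\sigma$, the expected number of mistakes at these grid points is at most $C(Td/n+\sigma)/D$. Take $D$ to be a large multiple of $\sigma+d/n$.

*Lower bound.* The term $\sigma$ follows as before. Let $\Lambda\ge2$ be a large constant and $\kappa$ a small one. Put $\rho=\kappa d/n$, $\ell=\rho/\Lambda$ and $\nu=d-1$. Draw
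$$\theta=(1,\ \rho\zeta/\sqrt\nu),\qquad\zeta\sim N(0,I_\nu).$$
For $i\in\{1,\dots,n,f\}$, write $X_i=(X_{i,1},X_i')$. Then
$$Y_i=W_i+\rho\xi_i,\qquad W_i=X_{i,1}+\sigma\epsilon_i,\qquad\xi_i=\zeta^TX_i'/\sqrt\nu.$$

Let $\mathcal B$ consist of the training regressors, all errors, $X_{f,1}$ and the seed. Put $J=[W_f-\Lambda\rho,W_f+\Lambda\rho]$. Let the pattern $\Pi$ record whether each training response is below, inside or above $J$. For a pattern $\pi$, let $\Gamma_\pi$ be the orthogonal projection onto the span of those $X_i'$ that are marked inside, and let $k_\pi$ be its rank.

The labels at all thresholds in $J$ are determined by
$$\mathcal D=(\mathcal B,\Pi,\Gamma_\Pi\zeta).$$
So the anchors are functions of $(\mathcal D,X_f')$. We show that these variables say little about $\xi_f$.

*Step 1: the pattern has small entropy.* The variable $\xi_i$ is independent of $(W_i,W_f)$ and has second moment one. If $W_i$ is at distance $u\rho>0$ from $J$, then $\Pi_i$ differs from the position of $W_i$ with probability at most $u^{-2}$. Its conditional entropy is then at most $C\min(1,u^{-3/2})$. If $W_i\in J$, the entropy is at most $\log3$.

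The density of $W_i$ is bounded, and so is the density of $Y_i$ given $W_f$. Integrating and summing over $i$ gives
$$\Delta:=H(\Pi\mid\mathcal B)+\mathbb Ek_\Pi\le C\Lambda n\rho\le C\Lambda\kappa\nu, \tag{8}$$
where $H$ denotes Shannon entropy.

*Step 2: resampling the revealed directions.* Let $\zeta'$ be an independent copy of $\zeta$, and put
$$\zeta^*=\Gamma_\Pi\zeta'+(I_\nu-\Gamma_\Pi)\zeta.$$
Work conditionally on $\mathcal B$, and write $p_\pi(v)=\mathbb P(\Pi=\pi\mid\Gamma_\pi\zeta=v)$. Given $\Pi=\pi$ and $\Gamma_\pi\zeta=v$, the law of $\zeta^*$ is a standard normal law conditioned on an event of probability $p_\pi(v)$. Its Kullback–Leibler divergence from $N(0,I_\nu)$ is $-\log p_\pi(v)$.

The mean of this divergence is $\sum_\pi\mathbb E\{-p_\pi(\Gamma_\pi\zeta)\log p_\pi(\Gamma_\pi\zeta)\}$. By concavity of $-x\log x$, it is at most the entropy of $\Pi$.

Also, $\mathbb E\exp(|\Gamma_\pi\zeta|^2/4)=2^{k_\pi/2}$. Jensen's inequality gives
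$$\mathbb E\big(|\Gamma_\pi\zeta|^2\mid\Pi=\pi\big)\le2k_\pi-4\log\mathbb P(\Pi=\pi).$$
Averaging over $\pi$ and $\mathcal B$, we obtain
$$\mathbb E\,{\rm KL}\big({\rm law}(\zeta^*\mid\mathcal D)\,\big\|\,N(0,I_\nu)\big)\le\Delta,\qquad\mathbb E|\zeta-\zeta^*|^2\le4\Delta. \tag{9}$$

*Step 3: the test direction.* Write $X_f'=\sqrt\nu\,Ru$, where $u$ is uniform on the unit sphere and $R\ge0$. Put $\xi_f^*=R\,u^T\zeta^*$. The pair $(R,u)$ is independent of $(\mathcal D,\zeta,\zeta^*)$. By (8) and (9),
$$\mathbb E(\xi_f-\xi_f^*)^2\le C\Lambda\kappa.$$

The divergence from a product measure is at least the sum of the marginal divergences. Applying this in a uniformly random orthonormal basis shows that the conditional law of $u^T\zeta^*$ has mean divergence at most $\Delta/\nu$ from $N(0,1)$. By Pinsker's inequality, $(\mathcal D,X_f',\xi_f^*)$ is within total variation $C\sqrt{\Lambda\kappa}$ of $(\mathcal D,X_f',RN)$, where $N$ is an independent standard normal variable.

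If the procedure succeeds and $|\xi_f|\le\Lambda-1$, then $I\subset J$. By Lemma 2.1, $\xi_f$ is then within $1/\Lambda$ of one of five numbers determined by $(\mathcal D,X_f')$.

The chi-square Chernoff bound gives $\mathbb P(R\le r)\le\sqrt e\,r$ for every $\nu\ge1$. Splitting at $R=\Lambda^{-1/2}$, the probability that $RN$ is within $2/\Lambda$ of one of those five numbers is at most $C\Lambda^{-1/2}$. Altogether,
$$\mathbb E_\theta\,p(m,\ell)\le(\Lambda-1)^{-2}+C\Lambda^3\kappa+C\sqrt{\Lambda\kappa}+C\Lambda^{-1/2}.$$
This is at most $1/2$ if first $\Lambda$ is chosen large and then $\kappa$ small. Since $\mathbb P(|\theta|>2)\le\kappa^2/3$, some $\theta$ with $|\theta|\le2$ has $p(m,\ell)\le2/3$. ∎
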